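# When does the consensus function determine the network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the value on which a group of agents agree reveals about their network. We consider scalar agents that interact through a common attractive coupling, and observe only the consensus function, that is, the map from initial states to the limit value. For analytic couplings and connected, weighted, undirected graphs we prove a dichotomy. Either the consensus function is a quasi-arithmetic mean, the same for all graphs, or it determines every edge and, up to a common factor, every weight, even if the coupling is unknown. In the second case the Laplacian is the top eigenvector of an operator built from one Taylor term. If the coupling is also known, $2s-1$ generic runs distinguish, up to scale, all graphs with at most $s$ edges. For directed networks with at least six agents and a known analytic coupling, almost every positive weight matrix is determined up to scale, unless the coupling has the separable form used in power mean algorithms. Finally, we give a class of couplings, analytic except at one point, each of which determines every strongly connected weighted digraph up to scale.

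*Key words:* Network consensus; network identification; consensus functions; quasi-arithmetic means; Perron–Frobenius theory.

## 1 Introduction

A consensus algorithm reduces the initial states of $n$ agents to one number. Bauso, Giarré and Pesenti [1] and Cortés [2] showed how to design distributed algorithms for which this number is a prescribed function $\chi$ of the initial states. A notable feature of their designs is that the network leaves no trace in the result. The power mean algorithm of [2], for instance, computes the same function over every weakly connected, weight-balanced digraph.

In this paper, we study the inverse of their design problem: given $\chi$, can one tell which network computed it? The question arises whenever an observer knows the initial opinions or measurements of a group and its final decision, but sees nothing in between. For linear algorithms the answer is negative. We show that, among analytic couplings on undirected graphs, a conservation law of the kind used in [1, 2] is the only obstruction. In its absence, the consensus function determines the whole network.

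*Literature review.* The limit of a linear consensus algorithm depends on the network only through the left null vector of its Laplacian [6]. Identification methods therefore rely on richer data. These include state trajectories [12], instantaneous velocities after a reset [4], and snapshots taken before agreement is reached [8]. Methods based on steady states apply persistent inputs and measure the response of individual agents [9, 11]. Closest in spirit to our work, Vizuete and Hendrickx [13] show that nonlinearity can improve identifiability. They recover the edge functions of a known acyclic digraph from the responses of its sinks to input sequences. Here the topology is unknown, there are no inputs, and each run yields one number, recorded after all transients have vanished. We are not aware of earlier results that recover a graph from such data.

We borrow three ideas: the invariance of $\chi$ along trajectories [1, 2], Perron–Frobenius arguments on cones [3, 7], and Sontag's count of the experiments needed for identification [10].

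*Statement of contributions.* Our main result (cf. Theorem 5) concerns a common analytic coupling on a connected undirected graph. Either the consensus function is independent of the graph, or it determines the weighted graph up to scale. The result has no genericity assumption and requires no knowledge of the coupling. Its proof is constructive, and rests on a characterization of the Laplacian as a Perron eigenvector (cf. Proposition 4). For a known coupling of the second kind, a number of runs linear in the number of edges suffices (cf. Corollary 7).

For digraphs we take the coupling to be known. When $n\ge6$, we characterize the analytic couplings under which almost every positive weight matrix is determined up to scale. For a subclass of them, we obtain the same conclusion on every digraph that contains a connected undirected spanning subgraph (cf. Theorem 11). Lastly, we show that an increasing difference coupling with a single non-analytic point, away from the origin, determines every strongly connected weighted digraph up to scale (cf. Theorem 12). All results concern exact data.

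*Organization.* Section 2 collects notions on digraphs, disagreement and couplings. Section 3 states the problem. Sections 4 and 5 treat undirected and directed networks, respectively. Section 6 gathers our conclusions.

*Notation.* Throughout, $n\ge3$ and $\mathcal I\subset\mathbb R$ is an open interval. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1=(1,\dots,1)$, $H=\mathbf 1^\perp$ and $d_{ij}=e_j-e_i$. For $P=(p_1,\dots,p_n)$, let $\operatorname{osc}(P)=\max_ip_i-\min_ip_i$. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $\Delta=\sum_i\partial_i^2$. Analytic means real analytic.

## 2 Preliminary developments

### 2.1 Weighted digraphs

A *signed weight matrix* is a matrix $W=(w_{ij})\in\mathbb R^{n\times n}$ with zero diagonal. Its Laplacian is $L(W)=\operatorname{diag}(W\mathbf 1)-W$, and $W$ is *balanced* if $\mathbf 1^TL(W)=0$. A *weighted digraph* is a signed weight matrix $A$ with nonnegative entries. Its edges are the pairs $(i,j)$ with $a_{ij}>0$, and it is *undirected* if $A=A^T$.

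If $A$ is strongly connected, then $0$ is a simple eigenvalue of $L(A)$ and the other eigenvalues have positive real part. Moreover, there is a unique $\pi$ with $\pi^TL(A)=0$ and $\pi^T\mathbf 1=1$, and its entries are positive. If $A$ is undirected and connected, then $L(A)$ is positive definite on $H$, and the vectors $d_{ij}$ of its edges span $H$.

### 2.2 Higher-order disagreement

For an integer $q\ge2$, define the homogeneous polynomials

$$\Phi_{W,q}(x)=\sum_{i,j}w_{ij}(x_j-x_i)^q,\qquad Q_{W,q}(x)=\int_0^\infty\Phi_{W,q}\big(e^{-tL(W)}x\big)\,dt .\tag{1}$$

The integral converges if $W$ is a strongly connected digraph, or if $W$ is symmetric and $L(W)$ is positive definite on $H$. It measures the disagreement accumulated along the linear consensus flow. If $W$ is also balanced, then $Q_{W,2}(x)$ is the squared distance from $x$ to $\mathbb R\mathbf 1$, whatever the graph. Higher orders behave very differently.

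### 2.3 Couplings

An *analytic coupling* is a function

$$g(x,y)=m(x,y)(y-x),\qquad m:\mathcal I^2\to\mathbb R_{>0}\ \text{ analytic}.$$

We associate with $g$ functions $f$ and $\psi$ on $\mathcal I$, with $f'>0$, by

$$\frac{f''(x)}{f'(x)}=\frac{\partial_2m(x,x)-\partial_1m(x,x)}{m(x,x)},\qquad \psi'(x)=f'(x)m(x,x).\tag{2}$$

The function $f$ is unique up to an increasing affine map. Set

$$\rho(x,y)=f'(x)g(x,y)-\psi(y)+\psi(x),\qquad \sigma(x,y)=\tfrac12\big(\rho(x,y)+\rho(y,x)\big).$$

We call $g$ *separable* if $\rho\equiv0$, that is, if $g(x,y)=(\psi(y)-\psi(x))/f'(x)$. We call $g$ *reciprocal* if $\sigma\equiv0$, that is, if $f'(x)g(x,y)$ is antisymmetric. Separable couplings are reciprocal. Nothing is lost by fixing $f$ through (2), since differentiating $f'(x)m(x,y)=f'(y)m(y,x)$ at $y=x$ forces the first equation there.

By (2), the functions $\rho$, $\partial_2\rho$ and $\partial_2^2\rho$ vanish when $y=x$. Hence, if $g$ is not separable (respectively, not reciprocal), we can write

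$$\rho(x,y)=(y-x)^k\eta(x,y)\qquad\big(\text{respectively, }\ \sigma(x,y)=(y-x)^\ell\zeta(x,y)\big),\tag{3}$$

where $k,\ell\ge3$, and $\eta,\zeta$ are analytic and not identically zero on the diagonal. Because $\sigma$ is symmetric, $\ell$ is even, and so $\ell\ge4$.

**Example 1 (Some couplings)** The power mean algorithm of [2] uses the separable coupling $g(x,y)=x^{1-r}(y-x)$, once its gains are absorbed into the weights. Next, let $g(x,y)=\phi(y-x)$ and $\beta=\phi''(0)/\phi'(0)$. Then $g$ is separable iff $\phi'(z)=\phi'(0)e^{\beta z}$, and reciprocal iff $e^{-\beta z/2}\phi(z)$ is odd. On a short interval, $\phi=\sin$ is thus reciprocal but not separable, with $k=3$. The phase-shifted coupling $\phi(z)=\sin(z+\alpha)-\sin\alpha$, with $0<|\alpha|<\pi/2$, is not reciprocal, and has $k=3$ and $\ell=4$. •

## 3 Problem statement

Given a coupling $g$ and a signed weight matrix $W$, let $u^W_i(P)=\sum_jw_{ij}\,g(p_i,p_j)$. We consider the coordination algorithm

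$$\dot p_i=u_i^A(P),\qquad i\in\{1,\dots,n\},\tag{4}$$

on $\mathcal I^n$, where $A$ is a strongly connected weighted digraph.

**Lemma 2 (The consensus function)** *Let $g$ be an analytic coupling. The solution of (4) starting at $P$ stays in $[\min_ip_i,\max_ip_i]^n$ and converges to a point $\chi_A(P)\mathbf 1$. For each compact interval $K\subset\mathcal I$ there are $C,\gamma>0$ such that*

$$\operatorname{osc}(P(t))\le Ce^{-\gamma t}\operatorname{osc}(P),\qquad P\in K^n.\tag{5}$$

*The function $\chi_A(P)$ is jointly analytic in $(A,P)$, and*

$$\nabla\chi_A^T\,u^A\equiv0.\tag{6}$$

**PROOF.** A solution of (4) solves the linear consensus equation with time-varying weights $a_{ij}m(p_i(t),p_j(t))$, so it stays in the stated cube. On $K^n$, the weights of the edges lie between two positive constants. Over a fixed strongly connected digraph, such linear systems reach consensus uniformly exponentially fast [5]. This gives convergence and (5).

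Fix $c\in\mathcal I$, and write $P=\bar p\mathbf 1+z$ with $\mathbf 1^Tz=0$. For $(W,P)$ in a small complex neighborhood of $(A,c\mathbf 1)$, we have $u^W(P)=-M(W,P)z$, where $M(W,P)$ is as close to $m(c,c)L(A)$ as we wish. A quadratic Lyapunov function shows that $z$ decays exponentially in this neighborhood, while $|\dot{\bar p}|=O(\|z\|)$. Solutions starting in a smaller neighborhood therefore remain in the first one and converge uniformly. Their limit is thus holomorphic in $(W,P)$.

The identity $\chi_A(P)=\chi_A(P(t))$, with $t$ large, extends analyticity to every $P$. It also gives (6), as in [2, Lemma 6]. •

We call $\chi_A$ the *consensus function*, and write $\chi_{g,A}$ when the coupling needs to be displayed. Multiplying $A$ by a positive constant only rescales time, and leaves $\chi_A$ unchanged. Our objective is to decide when this is the only ambiguity.

## 4 Identification of undirected graphs

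We start by measuring how far $\chi_A$ is from the quasi-arithmetic mean $f^{-1}\big(\frac1n\sum_if(p_i)\big)$. Define the *defect*

$$D(P)=nf(\chi_A(P))-\sum_{i=1}^nf(p_i).$$

**Lemma 3 (Leading term of the defect)** *Let $A$ be strongly connected and balanced, let $g$ be a non-separable analytic coupling, and let $(q,\theta)=(k,\eta)$. For every $c\in\mathcal I$,*

$$D(c\mathbf 1+x)=\frac{\theta(c,c)}{m(c,c)}\,Q_{A,q}(x)+O(\|x\|^{q+1}).\tag{7}$$

*If $A$ is undirected and $g$ is not reciprocal, then (7) also holds with $(q,\theta)=(\ell,\zeta)$.*

**PROOF.** For balanced $W$, the terms involving $\psi$ cancel, and

$$\sum_if'(p_i)\,u_i^W(P)=\sum_{i,j}w_{ij}\,\rho(p_i,p_j).\tag{8}$$

If $W$ is symmetric, $\rho$ can be replaced by $\sigma$. In either case, integrating along (4) gives

$$D(P)=\int_0^\infty\sum_{i,j}a_{ij}\,\theta(p_i(t),p_j(t))\,\big(p_j(t)-p_i(t)\big)^q\,dt.$$

Take $P=c\mathbf 1+\varepsilon x$. As $\varepsilon\to0$, the vector $(P(t)-c\mathbf 1)/\varepsilon$ converges to $e^{-m(c,c)tL(A)}x$ for each $t$. By (5) and dominated convergence,

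$$\varepsilon^{-q}D(c\mathbf 1+\varepsilon x)\longrightarrow\frac{\theta(c,c)}{m(c,c)}\,Q_{A,q}(x).$$

Since $D$ is analytic, (7) follows. •

It remains to recover $A$ from $Q_{A,\ell}$. Although $Q_{A,\ell}$ depends nonlinearly on $A$, this can be done by solving a symmetric eigenvalue problem.

Let $\mathbb S$ be the space of symmetric matrices $X$ with $X\mathbf 1=0$. Let $Q$ be a homogeneous polynomial of even degree $\ell\ge4$ that is invariant under translations along $\mathbf 1$. Define the constants and matrices

$$R_{abcd}=\frac1{\ell!}\,\partial_a\partial_b\partial_c\partial_d\,\Delta^{\ell/2-2}Q,\qquad R[X]_{ab}=\sum_{c,d}R_{abcd}X_{cd},$$

and the operator $T_Q:\mathbb S\to\mathbb S$,

$$T_Q(X)=R[\mathrm{Id}]\,X+X\,R[\mathrm{Id}]+(\ell-2)\,R[X].\tag{9}$$

This operator depends linearly on $Q$, and is self-adjoint for the trace inner product.

**Proposition 4 (The Laplacian is a Perron eigenvector)** *Let $\ell\ge4$ be even. Let $W$ be a symmetric signed weight matrix such that $L=L(W)$ is positive definite on $H$, and let $Q=Q_{W,\ell}$. Then*

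*(i) $T_Q(L)=2^{\ell/2}L$;*

*(ii) if the entries of $W$ are nonnegative, then $2^{\ell/2}$ is the largest eigenvalue of $T_Q$, and it is simple.*

**PROOF.** Let $v_{ij}(t)=e^{-tL}d_{ij}$, so that $Q(x)=\sum_{i,j}w_{ij}\int_0^\infty(v_{ij}^Tx)^\ell\,dt$. Differentiating in $x$, we obtain

$$R[X]=\sum_{i,j}w_{ij}\int_0^\infty\|v_{ij}\|^{\ell-4}\,(v_{ij}^TXv_{ij})\,v_{ij}v_{ij}^T\,dt.\tag{10}$$

If $\dot v=-Lv$, then

$$-\frac d{dt}\big(\|v\|^{\ell-2}vv^T\big)=\|v\|^{\ell-2}\big(vv^TL+Lvv^T\big)+(\ell-2)\|v\|^{\ell-4}(v^TLv)\,vv^T.$$

Take $v=v_{ij}$, multiply by $w_{ij}$, integrate over $[0,\infty)$ and sum. By (10), the right-hand side gives $T_Q(L)$. The left-hand side gives

$$\sum_{i,j}w_{ij}\|d_{ij}\|^{\ell-2}d_{ij}d_{ij}^T=2^{\ell/2}L,$$

because $\|d_{ij}\|^2=2$ for all $i\ne j$, and $\sum_{i,j}w_{ij}d_{ij}d_{ij}^T=2L$. This proves (i).

To prove (ii), note that $W$ is a connected graph. Let $X\in\mathbb S$ be nonzero, with $T_Q(X)=\nu X$ and $\nu\ge2^{\ell/2}$. We show that $X$ is a multiple of $L$. Changing its sign if needed, assume that the matrix $X$ has a positive eigenvalue. Then there is $\tau>0$ such that $M=L-\tau X$ is positive semidefinite and $N=H\cap\ker M$ is nonzero. For $\xi\in N$ we have $\tau\xi^TX\xi=\xi^TL\xi$, and hence

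$$\xi^TT_Q(M)\,\xi=(2^{\ell/2}-\nu)\,\xi^TL\xi\le0.$$

On the other hand, $M\xi=0$ removes the first two terms of (9), so that

$$\xi^TT_Q(M)\,\xi=(\ell-2)\sum_{i,j}w_{ij}\int_0^\infty\|v_{ij}\|^{\ell-4}\,(v_{ij}^TMv_{ij})\,(v_{ij}^T\xi)^2\,dt .$$

The integrands are continuous and nonnegative. Those corresponding to edges must therefore vanish identically. At $t=0$, we find

$$(d_{ij}^TMd_{ij})\,(d_{ij}^T\xi)^2=0\qquad\text{for every edge }(i,j)\text{ and every }\xi\in N.$$

Thus each edge vector $d_{ij}$ lies in $N$ or in $N^\perp$. Edges that share a vertex have non-orthogonal vectors, so they fall under the same alternative. By connectivity, all edges do. The edge vectors span $H$ and $N\neq\{0\}$, so they all lie in $N$. Consequently $M=0$, and $X=L/\tau$. •

We can now state the main result.

**Theorem 5 (Dichotomy for undirected graphs)** *Let $g$ be an analytic coupling and $A$ a connected, weighted, undirected graph.*

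*(i) If $g$ is reciprocal, then $\chi_{g,A}(P)=f^{-1}\big(\frac1n\sum_if(p_i)\big)$, independently of $A$.*

*(ii) If $g$ is not reciprocal, then $\chi_{g,A}$ determines $A$ up to scale. Precisely, if $\chi_{\tilde g,B}=\chi_{g,A}$ for some analytic coupling $\tilde g$ and some connected, weighted, undirected graph $B$, then $B=\lambda A$ with $\lambda>0$.*

**PROOF.** If $g$ is reciprocal, (8) shows that $\sum_if(p_i)$ is conserved. This is the mechanism of [1], and it gives $D\equiv0$ and (i).

To prove (ii), we reconstruct $L(A)$ in three steps that use only the function $\chi=\chi_{g,A}$.

*Step 1: recover $f$.* By (i) or Lemma 3, $D(c\mathbf 1+x)=O(\|x\|^4)$ for every $c$, whether or not the coupling is reciprocal. The first derivatives of $D$ give $\partial_i\chi(c\mathbf 1)=1/n$. The derivative $\partial_1\partial_2D$ then gives

$$\frac{f''(c)}{f'(c)}=-n^2\,\partial_1\partial_2\chi(c\mathbf 1).$$

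Hence $\chi$ determines $f$ up to an increasing affine map, and $D$ up to a positive factor.

*Step 2: extract the leading term.* The polynomial $Q_{A,\ell}$ is nonnegative and nonzero. By Lemma 3, $\ell$ is the smallest order of vanishing of $D$ at a point $c\mathbf 1$. At a point where this order is attained, the leading Taylor term of $D$ is a nonzero multiple of $Q_{A,\ell}$. Change its sign if necessary to make it nonnegative, and call the result $Q$.

*Step 3: solve the eigenvalue problem.* By Proposition 4, the eigenspace of the largest eigenvalue of $T_Q$ is $\mathbb R\,L(A)$.

Now suppose that $(\tilde g,B)$ has the same consensus function. By Step 1 it has the same nonzero defect, up to a positive factor, so $\tilde g$ is not reciprocal. Steps 2 and 3 then apply to it as well, and give $\mathbb R\,L(B)=\mathbb R\,L(A)$. •

**Example 6 (Path with three vertices)** Take unit weights and $\ell=4$. Let $y_1,y_2$ be coordinates along the unit eigenvectors of the Laplacian with eigenvalues $1$ and $3$. Then $Q_{A,4}=\frac14(y_1^4+9y_1^2y_2^2+3y_2^4)$. In this basis, $T_Q$ acts on diagonal matrices by $\frac14\left(\begin{smallmatrix}7&3\\3&15\end{smallmatrix}\right)$ and on the off-diagonal entry by $\frac{13}4$. Its eigenvalues are $4$, $\frac{13}4$ and $\frac32$, and the top eigenvector is $\operatorname{diag}(1,3)$. •

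When the coupling is known, finitely many values of $\chi_A$ suffice. The deduction follows Sontag [10], and we include it for completeness.

**Corollary 7 (Finitely many runs)** *Let $g$ be a non-reciprocal analytic coupling, let $s\ge n-1$, and let $N=2s-1$. For almost every choice of initial states $P^1,\dots,P^N\in\mathcal I^n$, any two connected, weighted, undirected graphs with at most $s$ edges that produce the same $N$ consensus values are proportional.*

**PROOF.** Fix two edge sets; there are finitely many choices. The pairs $A\ne B$ with these edge sets, each of total weight one, form a manifold $\mathcal M$ of dimension at most $2s-2$.

The function $F(A,B,P)=\chi_A(P)-\chi_B(P)$ is analytic. By Theorem 5, $F(A,B,\cdot)\not\equiv0$ for each $(A,B)\in\mathcal M$. Hence, at each zero of $F$, some multi-index $\alpha$ satisfies $\partial_P^\alpha F=0$ and $\nabla_P\partial_P^\alpha F\ne0$.

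For fixed $\alpha^1,\dots,\alpha^N$, imposing these conditions at $P^1,\dots,P^N$ defines a submanifold of $\mathcal M\times(\mathcal I^n)^N$ of codimension $N$. Its dimension is at most $nN-1$, so its projection onto $(\mathcal I^n)^N$ has measure zero. These countably many projections cover all the bad choices of initial states. •

The count is optimal up to a factor of about two. Indeed, for $n-1\le s\le\binom n2$, the normalized weights on $s$ given edges form an open simplex of dimension $s-1$, which has no continuous injection into $\mathbb R^{s-2}$.

**Remark 8 (The role of a common coupling)** If different edges use different couplings, part of a network can stay hidden. Suppose that agents $1$ and $2$ interact only with each other and with agent $3$, linearly and symmetrically, with $a_{13}=a_{23}$. Whatever the couplings on the other edges, the variables $p_1+p_2,p_3,\dots,p_n$ obey a closed system that does not involve $a_{12}$. •

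## 5 Identification of digraphs

From now on the coupling is fixed and known. For a strongly connected $A$, consider the vector space of signed weight matrices

$$\mathcal T(A)=\{W\mid\nabla\chi_A^T\,u^W\equiv0\}.$$

By (6), it contains every strongly connected $B$ with $\chi_B=\chi_A$. We call $A$ *rigid* if $\mathcal T(A)=\mathbb RA$. A rigid digraph is determined by $\chi_A$, up to scale, among all strongly connected weighted digraphs. It is recovered by solving the linear equations that define $\mathcal T(A)$.

### 5.1 Analytic couplings

**Lemma 9 (Equations for $\mathcal T(A)$)** *Let $g$ be a non-separable analytic coupling, let $A$ be strongly connected and balanced, and let $W\in\mathcal T(A)$. Then $W$ is balanced, and*

$$\nabla Q_{A,q}(x)^TL(W)\,x=\Phi_{W,q}(x)\tag{11}$$

*holds with $q=k$. If $A$ and $W$ are symmetric and $g$ is not reciprocal, it also holds with $q=\ell$.*

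**PROOF.** By Lemma 3, $\nabla\chi_A(c\mathbf 1)=\mathbf 1/n$. Moreover,

$$u^W(c\mathbf 1+x)=-m(c,c)L(W)x+O(\|x\|^2).$$

The linear term of $\nabla\chi_A^Tu^W=0$ thus gives $\mathbf 1^TL(W)=0$. By (8),

$$\nabla D^Tu^W=-\sum_{i,j}w_{ij}\,\theta(p_i,p_j)(p_j-p_i)^q,$$

with $(q,\theta)$ as in Lemma 3. Choose $c$ with $\theta(c,c)\ne0$. Comparing the terms of degree $q$ at $c\mathbf 1$ and using (7), we obtain (11). •

**Proposition 10 (Existence of a rigid digraph)** *If $g$ is a non-separable analytic coupling and $n\ge6$, then there is a rigid digraph of order $n$ whose off-diagonal weights are all positive.*

The proof is given in Appendix 7. The next result shows that, for $n\ge6$, the couplings that hide typical directed networks are exactly those of the form used for power means in [2].

**Theorem 11 (Almost every digraph)** *Let $g$ be an analytic coupling.*

*(i) If $g$ is separable, then $\chi_A(P)=f^{-1}\big(\sum_i\pi_if(p_i)\big)$, and no strongly connected $A$ is determined up to scale by $\chi_A$.*

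*(ii) If $g$ is not separable and $n\ge6$, then almost every $A$ with positive off-diagonal weights is rigid.*

*(iii) Suppose that $g$ is not reciprocal and $k$ is odd. Let $\mathcal E$ be a set of directed edges that contains both orientations of the edges of some spanning tree. Then almost every choice of positive weights on $\mathcal E$ is rigid.*

**PROOF.** In case (i), $\sum_i\pi_if(p_i)$ is conserved because $\pi^TL(A)=0$, which gives the formula. For any connected undirected graph $(c_{ij})$, the digraph with weights $c_{ij}/\pi_i$ has the same vector $\pi$, and hence the same consensus function. Since $n\ge3$, these digraphs are not all proportional.

For (ii) and (iii), it is enough to find one rigid $A_0$ whose edges belong to the given edge set. Indeed, the $n(n-1)$ functions $\partial_i\chi_A(P)\,g(p_i,p_j)$ always satisfy the linear relation (6), and $A$ is rigid iff their span has dimension $n(n-1)-1$. Evaluating them at suitable points, we obtain a minor of that order which is nonzero at $A_0$. By Lemma 2, this minor is analytic in $A$, including at $A_0$. It is therefore not identically zero on the orthant of positive weights on the edge set, and its zero set there has measure zero.

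Part (ii) now follows from Proposition 10. For (iii), we show that every connected undirected $A_0$ is rigid. Let $W\in\mathcal T(A_0)$. Since $k$ is odd, $\Phi_{A_0,k}=0$ and $Q_{A_0,k}=0$. By (11),

$$0=\Phi_{W,k}(x)=\sum_{i<j}(w_{ij}-w_{ji})(x_j-x_i)^k,$$

so $W$ is symmetric.

Let $B=A_0+\varepsilon W\in\mathcal T(A_0)$, with $\varepsilon>0$ so small that $L(B)$ is positive definite on $H$. Apply (11) to $B$ with $q=\ell$, and integrate along $e^{-tL(B)}x$. This gives $Q_{A_0,\ell}=Q_{B,\ell}$. Proposition 4(i) applied to $B$, together with Proposition 4(ii) applied to $A_0$, yields $L(B)\in\mathbb R\,L(A_0)$. Hence $W\in\mathbb RA_0$. •

Part (ii) covers the sinusoidal coupling of Example 1, which hides every undirected graph. Part (iii) covers its phase-shifted version.

### 5.2 Couplings with one non-analytic point

For the following class of couplings, there are no exceptional weights and no restrictions on the topology beyond strong connectivity.

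**Theorem 12 (Every digraph)** *Let $\mathcal I=\mathbb R$ and $g(x,y)=\phi(y-x)$, where $\phi$ is continuously differentiable, $\phi(0)=0$ and $\phi'>0$. Assume that $\phi$ fails to be analytic at exactly one point $z_0$, and that $z_0\ne0$. Then every strongly connected weighted digraph is rigid.*

**PROOF.** The convergence part of Lemma 2 applies unchanged, since $\phi(z)/z$ extends to a continuous positive function. Its analyticity part applies near $\mathbb R\mathbf 1$. On this line $\nabla\chi_A=\pi$, by the linear term of (6) and the identity $\chi_A(c\mathbf 1)=c$.

The Jacobian of $u^A$ has nonnegative off-diagonal entries, so the derivative of its forward flow is a nonnegative invertible matrix. From $\chi_A(P)=\chi_A(P(t))$, with $t$ large, we deduce that $\chi_A$ is continuously differentiable, satisfies (6), and has positive partial derivatives.

We claim that if $W\in\mathcal T(A)$, $a_{ij}>0$ and $w_{ij}=0$, then row $j$ of $W$ vanishes.

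Take $P$ such that $p_j-p_i=z_0$ and no other ordered difference of coordinates equals $z_0$. Such points are dense in the hyperplane $p_j-p_i=z_0$. Because $w_{ij}=0$, the field $u^W$ is analytic near $P$. Its local flow $\Psi_\tau$ preserves $\chi_A$, so

$$\xi(\tau)=\nabla\chi_A(\Psi_\tau(P))=\big(\Psi_\tau'(P)\big)^{-T}\,\nabla\chi_A(P)$$

is analytic in $\tau$, where $\Psi'_\tau$ denotes the Jacobian matrix.

Let $z(\tau)=d_{ij}^T\Psi_\tau(P)$. In the identity $\xi(\tau)^Tu^A(\Psi_\tau(P))=0$, every term other than $a_{ij}\xi_i(\tau)\phi(z(\tau))$ is analytic at $\tau=0$. Since $a_{ij}\xi_i(0)>0$, the function $\phi\circ z$ is analytic there too. If $z'(0)\ne0$, then $\phi$ would be analytic at $z_0$. Hence $z'(0)=0$, that is, $u_j^W(P)=u_i^W(P)$. By continuity, this holds on the whole hyperplane.

Set $p_i=0$ and $p_j=z_0$, and vary one coordinate $p_l=y$ with $l\ne i,j$. We find that $w_{jl}\phi(y-z_0)-w_{il}\phi(y)$ is constant. The second term is analytic at $y=2z_0$, so $w_{jl}=0$, and then $w_{il}=0$. The equation $u^W_j=u^W_i$ reduces to $w_{ji}\phi(-z_0)=0$, which proves the claim.

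Finally, let $B\in\mathcal T(A)$, choose an edge $(i,j)$ of $A$, and set $W=B-(b_{ij}/a_{ij})A$. Row $j$ of $W$ vanishes, so the claim applies to every edge of $A$ leaving $j$. Iterating and using strong connectivity, we obtain $W=0$. •

An example is $\phi(z)=z+\varepsilon\max\{z-1,0\}^2$, for any $\varepsilon>0$.

## 6 Conclusions

We have determined when the consensus function of a common analytic coupling reveals a connected undirected network. Reciprocal couplings reveal nothing about it, and all others reveal it entirely, up to the time scale. For digraphs and known couplings, we have obtained almost-everywhere results in the analytic case, and a result without exceptions for difference couplings with one non-analytic point.

Two questions remain open. The first is to describe the exceptional weights in Theorem 11, in particular for sparse digraphs with sinusoidal coupling. The second is to bound the spectral gap of $T_Q$ in terms of the graph, since this gap governs the sensitivity of the eigenvector to errors in $Q$.

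## 7 Appendix: proof of Proposition 10

Our strategy is to use that the right-hand side of (11) contains no monomial in three distinct variables. Let $J$ be a signed weight matrix with $J^T=(-1)^kJ$. Direct differentiation gives

$$\nabla\Phi_{J,k}(x)^TL(W)\,x=2k\sum_{i,j,l}J_{il}\,w_{ij}\,(x_j-x_i)(x_l-x_i)^{k-1}.$$

For distinct $i,j,l$, the coefficient of $x_i^{k-2}x_jx_l$ in this polynomial vanishes iff

$$J_{il}(w_{ij}-w_{lj})+J_{ij}(w_{il}-w_{jl})+\delta\,J_{jl}(w_{ji}-w_{li})=0,\tag{12}$$

where $\delta=1$ if $k=3$, and $\delta=0$ otherwise. Let $U$ be the complete graph with unit weights. Its Laplacian acts on $H$ as multiplication by $n$.

*Case 1: $k$ is even.* We show that $U$ is rigid. Since $Q_{U,k}=\Phi_{U,k}/(kn)$, Lemma 9 implies that each $W\in\mathcal T(U)$ satisfies (12) with $J=U$. That is,

$$w_{ij}+w_{il}=w_{lj}+w_{jl}\qquad\text{for distinct }i,j,l.$$

Fix $i\ne i'$. Any two of the $n-2\ge3$ numbers $w_{ij}-w_{i'j}$, with $j\ne i,i'$, add up to zero, so they all vanish. Thus each column of $W$ is constant off the diagonal. As $W$ is balanced, these constants coincide, and $W\in\mathbb RU$.

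*Case 2: $k$ is odd.* Let $C$ be the sum of the adjacency matrices of the directed cycles $(1,2,\dots,n)$ and $(1,2,3,4)$, and let $J=C-C^T$. The undirected graph $\Gamma$ of nonzero entries of $J$ is the $n$-cycle with the chord $\{1,4\}$. It has no triangles, because $n\ge6$.

For small $\varepsilon>0$, the digraph $A_\varepsilon=U+\varepsilon J$ is balanced and has positive off-diagonal weights. Moreover $\Phi_{A_\varepsilon,k}=\varepsilon\Phi_{J,k}$, and therefore

$$\varepsilon^{-1}Q_{A_\varepsilon,k}\longrightarrow\Phi_{J,k}/(kn)\qquad\text{as }\varepsilon\to0.$$

Suppose that $A_\varepsilon$ fails to be rigid along a sequence $\varepsilon\to0$. Choose $W_\varepsilon\in\mathcal T(A_\varepsilon)$ of unit norm and orthogonal to $A_\varepsilon$ for the trace inner product. Along a subsequence, $W_\varepsilon$ converges to a nonzero $W$ orthogonal to $U$.

Letting $\varepsilon\to0$ in (11) gives $\Phi_{W,k}=0$, so $W$ is symmetric. Dividing (11) by $\varepsilon$, and passing to the limit in the coefficients of the monomials in three distinct variables, shows that $W$ satisfies (12).

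First consider the non-edges of $\Gamma$. If $\{i,l\}$ is an edge and $j$ is adjacent to neither endpoint, then (12) gives $w_{ij}=w_{lj}$. For $j\notin\{1,4\}$, the non-neighbors of $j$ form an arc of the cycle, so $W$ takes a single value $\omega_j$ on the non-edges at $j$. Vertices $2$ and $3$ are adjacent to none of $5,\dots,n$, so all the $\omega_j$ equal a common $\omega$. Every non-edge has an endpoint outside $\{1,4\}$. Hence $W'=W-\omega U$ vanishes on all non-edges, and it still satisfies (12).

Next, let $j,l$ be distinct neighbors of $i$ in $\Gamma$. They are not adjacent, so (12) reads

$$\frac{w'_{ij}}{J_{ij}}=-\frac{w'_{il}}{J_{il}}.$$

Vertex $1$ has three neighbors, so $W'$ vanishes on its three edges. The same relation propagates this to all edges of the connected graph $\Gamma$. Thus $W=\omega U$, which contradicts the fact that $W$ is nonzero and orthogonal to $U$. We conclude that $A_\varepsilon$ is rigid for all sufficiently small $\varepsilon>0$. •
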